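# Learning output kernels on the closed cone: a sharp invexity inequality and linear convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The objective of output kernel learning is known to be invex where the output kernel is positive definite. The problem, however, is posed over the closed positive semidefinite cone, and its solution can be singular. We prove an inequality with optimal constants that holds on the whole closed cone and contains the known invexity theorems. It implies that exact block coordinate descent converges to the global minimum at a linear rate, from any starting point, for smooth convex losses and arbitrary convex penalties with compact sublevel sets. No barrier or strong convexity is needed, and we find the exact worst-case contraction factor of an iteration. For the square loss with the Frobenius penalty, we show that non-global local minimizers can exist, and give a necessary and sufficient condition for their absence.

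## 1. Introduction

Output kernel learning estimates a function with values in $\mathbb R^m$ together with a positive semidefinite matrix $L$ that couples its components. Given an input kernel matrix $K$ and outputs $Y\in\mathbb R^{\ell\times m}$, Dinuzzo et al. (2011) minimize
$$
Q_F(L,C)=\frac{\|Y-KCL\|_F^2}{2\lambda}+\frac{\langle C^TKC,L\rangle}{2}+\frac{\|L\|_F^2}{2} \tag{1}
$$
over $L\succeq0$ and $C\in\mathbb R^{\ell\times m}$. Their main result (Theorem 3.3) is that $Q_F$ is invex on the open set $L\succ0$: every stationary point there is a global minimizer.

Ciliberto et al. (2015) extended this theorem to convex losses and penalties, and pointed out that it says nothing about the boundary of the cone. To avoid the boundary they add a barrier, which perturbs the solution, and prove that limit points of alternating minimization solve the perturbed problem. Jawanpuria et al. (2015) avoid alternation by solving a dual problem, for a special class of penalties. General results on majorization-minimization (Mairal, 2013) give a rate $O(1/t)$ for convex objectives, and a linear rate under strong convexity.

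The boundary matters. We will see that $Q_F$ has no stationary point with $L\succ0$ when $\operatorname{rank}(KY)<m$. This happens whenever there are more outputs than examples, or the rows of $Y$ sum to zero. Moreover, invexity is a qualitative property, and does not say how much can be gained by a step from a non-optimal point.

This paper makes four contributions. First, we replace invexity by a quantitative inequality valid on the closed cone (Theorem 3.1). Second, we show that all local minimizers of (1) are global if and only if $KY=0$ or $m\ge\operatorname{rank}K+\operatorname{rank}(KY)$ (Theorem 3.4). Third, we prove that each iteration of exact block coordinate descent multiplies the optimality gap by at most $s/(1+s)$, whatever the convex penalty (Theorem 4.1). Here $s=\beta\|K\|\|L_*\|$, where $\beta$ is the smoothness constant of the loss and $L_*$ is an optimal kernel. Finally, we show that neither the inequality nor this factor can be improved (Proposition 5.1).

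## 2. Output kernel learning problems

We fix the class of problems and the meaning of stationarity on the boundary.

### 2.1. Matrix notation

Let $\mathbb S^m_+$ be the cone of symmetric positive semidefinite matrices of order $m$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $\|\cdot\|$ for the spectral norm. Fix $K\in\mathbb S^\ell_+$. For $L\in\mathbb S^m_+$ and $A,B\in\mathbb R^{\ell\times m}$, put
$$
\langle A,B\rangle_L=\langle A,KBL\rangle,\qquad \|A\|_L^2=\langle A,A\rangle_L=\|K^{1/2}AL^{1/2}\|_F^2 .
$$
This form is symmetric, positive semidefinite, and linear in $L$. We have $\|A\|_L=0$ if and only if $KAL=0$, and
$$
\|KAL\|_F^2\le\|K\|\,\|L\|\,\|A\|_L^2. \tag{2}
$$

### 2.2. Regularized risk

Let $V:\mathbb R^{\ell\times m}\to\mathbb R$ be a convex loss. Let $\Omega:\mathbb S^m_+\to\mathbb R\cup\{+\infty\}$ be a convex penalty, not identically $+\infty$. We study
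$$
Q(L,C)=V(KCL)+\tfrac12\|C\|_L^2+\Omega(L). \tag{3}
$$
A kernel $L$, or a pair $(L,C)$, is *feasible* if $L\in\mathbb S^m_+$ and $\Omega(L)<\infty$. The loss is *$\beta$-smooth* if $\nabla V$ is $\beta$-Lipschitz in the Frobenius norm. Examples are the logistic loss, the Huber loss, and the square loss with missing entries. Functional (1) has $\beta=1/\lambda$.

Multiple kernel learning is also a special case. Take $\ell=1$ and $K=1$, and let $\Omega$ be the indicator function of the convex hull of some Gram matrices of order $m$.

### 2.3. Stationary points

Given a feasible pair and $G\in-\partial V(KCL)$, define
$$
R=C-G,\qquad \Gamma=\tfrac12\left(R^TKR-G^TKG\right). \tag{4}
$$
We call $R$ the *residual*. When $V$ is differentiable, the gradients of $Q-\Omega$ with respect to $C$ and to symmetric $L$ are $KRL$ and $\Gamma$, respectively.

**Definition 2.1** (Stationary point). *A feasible pair is stationary if, for some $G\in-\partial V(KCL)$,*
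$$
KRL=0,\qquad \Omega(L')-\Omega(L)+\langle\Gamma,L'-L\rangle\ge0\quad\text{for all feasible }L'. \tag{5}
$$

**Lemma 2.2.** *Every local minimizer of $Q$ is stationary.*

*Proof.* In (3), replace $KCL$ and $\frac12\|C\|_L^2$ by their linearizations at the local minimizer. The resulting function $\Phi$ is convex. Since $V$ is locally Lipschitz, $\Phi-Q$ is of second order in the distance to that point. If $\Phi$ took a smaller value elsewhere, it would decrease at least linearly along a segment, and so would $Q$ initially. Hence the point minimizes $\Phi$. As $V$ is finite everywhere, the sum and chain rules for subdifferentials (Rockafellar, 1970, Theorems 23.8 and 23.9) apply and give (5). □

The minimizer of $Q(L,\cdot)$ is not unique when $K$ or $L$ is singular. The following choice is the important one.

**Lemma 2.3.** *Let $V$ be differentiable and $L$ feasible. The equation $C=-\nabla V(KCL)$, that is $R=0$, has a unique solution $C_L$, and $C_L$ minimizes $Q(L,\cdot)$.*

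*Proof.* The function $\psi_L(X)=V(K^{1/2}XL^{1/2})+\frac12\|X\|_F^2$ is strongly convex, and
$$
Q(L,C)=\psi_L(K^{1/2}CL^{1/2})+\Omega(L).
$$
The minimizer $X$ of $\psi_L$ is characterized by $X=K^{1/2}GL^{1/2}$, where $G=-\nabla V(K^{1/2}XL^{1/2})$. This $G$ solves the equation and minimizes $Q(L,\cdot)$. If $C$ is any solution, then $K^{1/2}CL^{1/2}$ satisfies the same characterization. It therefore equals $X$, and $C=G$. □

We write $J(L)=Q(L,C_L)$. For (1), $C_L$ is the solution of the Sylvester equation $KCL+\lambda C=Y$.

## 3. Invexity on the closed cone

In this section we prove the main inequality, and use it to separate stationary points from global minimizers.

### 3.1. The objective is invex up to a residual

**Theorem 3.1.** *Let $(L,C)$ and $(\bar L,\bar C)$ be feasible pairs, of any ranks. Let $G\in-\partial V(KCL)$, and define $R$ and $\Gamma$ by (4).*

*(a) We have*
$$
Q(\bar L,\bar C)-Q(L,C)\ \ge\ \Omega(\bar L)-\Omega(L)+\langle\Gamma,\bar L-L\rangle-\tfrac12\|R\|_{\bar L}^2. \tag{6}
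$$

*(b) Suppose that $V$ is $\beta$-smooth. Put $s=\beta\|K\|\|\bar L\|$ and $L_\theta=(1-\theta)L+\theta\bar L$. For $0\le\theta<1/(1+s)$,*
$$
Q(L_\theta,C)\le(1-\theta)Q(L,C)+\theta Q(\bar L,\bar C)+\frac{\theta(1-\theta)}{2\,(1-(1+s)\theta)}\,\|R\|_{\bar L}^2. \tag{7}
$$
*If $\|R\|_{\bar L}=0$, then (7) without its last term also holds at $\theta=1/(1+s)$.*

Convexity in $L$ alone would give (7) with $Q(\bar L,C)$ on the right. The point is that $\bar C$ is arbitrary. When the residual vanishes, moving only the kernel recovers a fixed fraction of what could be gained by moving both variables.

*Proof of Theorem 3.1.* Let $Z=KCL$ and $\bar Z=K\bar C\bar L$.

(a) The subgradient inequality gives
$$
V(\bar Z)-V(Z)\ge-\langle G,\bar C\rangle_{\bar L}+\langle G,C\rangle_L. \tag{8}
$$
Add $\frac12\|\bar C\|_{\bar L}^2-\frac12\|C\|_L^2$ to both sides. The right side becomes
$$
\tfrac12\left(\|\bar C-G\|_{\bar L}^2-\|G\|_{\bar L}^2\right)-\tfrac12\left(\|R\|_L^2-\|G\|_L^2\right)
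=\tfrac12\|\bar C-G\|_{\bar L}^2+\langle\Gamma,\bar L-L\rangle-\tfrac12\|R\|_{\bar L}^2 .
$$
Dropping $\frac12\|\bar C-G\|_{\bar L}^2$ and adding $\Omega(\bar L)-\Omega(L)$ yields (6).

(b) The value $\theta=1$ arises only if $s=0$. Then $Q(\bar L,\cdot)$ is constant, and the claim is trivial. So let $\theta<1$, and put
$$
\tau=\frac{\theta}{1-\theta},\qquad D=C-\bar C,\qquad W=KD\bar L .
$$
The new predictions can be written as
$$
KCL_\theta=(1-\theta)Z+\theta(\bar Z+W)=\theta\bar Z+(1-\theta)(Z+\tau W).
$$
By smoothness and (2),
$$
V(Z+\tau W)\le V(Z)-\tau\langle G,D\rangle_{\bar L}+\tfrac12\tau^2s\,\|D\|_{\bar L}^2. \tag{9}
$$
Since $V$ is convex and $(1-\theta)\tau=\theta$, it follows that
$$
V(KCL_\theta)\le(1-\theta)V(Z)+\theta V(\bar Z)-\theta\langle G,D\rangle_{\bar L}+\tfrac12\theta\tau s\,\|D\|_{\bar L}^2 .
$$
For the quadratic term, linearity in the kernel gives the identity
$$
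\|C\|_{L_\theta}^2=(1-\theta)\|C\|_L^2+\theta\left(\|\bar C\|_{\bar L}^2+2\langle C,D\rangle_{\bar L}-\|D\|_{\bar L}^2\right).
$$
Combining the last two displays with the convexity of $\Omega$, we obtain
$$
Q(L_\theta,C)\le(1-\theta)Q(L,C)+\theta Q(\bar L,\bar C)+\theta\left[\langle R,D\rangle_{\bar L}-\frac{1-\tau s}{2}\|D\|_{\bar L}^2\right]. \tag{10}
$$
Now $1-\tau s=(1-(1+s)\theta)/(1-\theta)$. When this number is positive, the bracket is at most $\|R\|_{\bar L}^2/(2(1-\tau s))$, which proves (7). When it is zero and $\|R\|_{\bar L}=0$, the bracket vanishes. □

Inequality (7) is related to preinvexity (Weir & Mond, 1988). Choosing a step length at which a smoothness term cancels a curvature term is familiar from dual coordinate ascent and generalized conditional gradient methods (Shalev-Shwartz & Zhang, 2013; Peña, 2023). There the curvature comes from strong convexity in the variable being updated. Here it comes from the block that is held fixed, so $\Omega$ need not have any.

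**Corollary 3.2.** *If $(L,C)$ is stationary, with residual $R$ as in (5), then*
$$
Q(L,C)-Q(\bar L,\bar C)\le\tfrac12\|R\|_{\bar L}^2\quad\text{for every feasible }(\bar L,\bar C). \tag{11}
$$
*In particular, $(L,C)$ is a global minimizer in each of the following cases:*

*(i) $KR=0$;*

*(ii) $L\succ0$;*

*(iii) the range of $L$ contains the range of an optimal kernel $L_*$.*

*Proof.* Combine (5) and (6) to get (11), which settles (i). The equation $KRL=0$ gives $KR=0$ in case (ii), and $KRL_*=0$ in case (iii). □

Case (ii), with Lemma 2.2, is the theorem of Dinuzzo et al. (2011) and its extension by Ciliberto et al. (2015). For differentiable $V$ and $\Omega$ and $L\succ0$, (6) also gives the invexity inequality explicitly:
$$
Q(\bar L,\bar C)-Q(L,C)\ge\langle\nabla Q(L,C),\eta\rangle,\qquad \eta=\left(\bar L-L,\ -\tfrac12R\bar LL^{-1}\right).
$$

### 3.2. An exact penalty

An arbitrarily small penalty on the residual removes all non-global stationary points from the closed cone. Unlike a barrier, it does not move the solution.

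**Corollary 3.3.** *Let $V$ be twice differentiable and $\varepsilon>0$. The functional*
$$
Q_\varepsilon(L,C)=Q(L,C)+\tfrac\varepsilon2\|C+\nabla V(KCL)\|_F^2
$$
*has the same optimal value and optimal kernels as $Q$. Each of its stationary points is a global minimizer of both $Q_\varepsilon$ and $Q$.*

Here stationarity means (5), with $KRL$ and $\Gamma$ replaced by the partial gradients of $Q_\varepsilon-\Omega$.

*Proof.* By Lemma 2.3, $\min_CQ_\varepsilon(L,C)=J(L)$, which proves the first claim. At a stationary point, put $S=R+\varepsilon\nabla^2V(KCL)[R]$. The gradient with respect to $C$ is $\varepsilon R+KSL$, and it vanishes. Taking its inner product with $S$ gives
$$
0=\varepsilon\langle R,S\rangle+\|S\|_L^2\ge\varepsilon\|R\|_F^2 .
$$
Thus $R=0$, so the added term and its gradient vanish. The pair is then stationary for $Q$, and minimizes $Q$ by Corollary 3.2(i). Since $Q_\varepsilon\ge Q$, it also minimizes $Q_\varepsilon$. □

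### 3.3. When local minimizers are global

The residual term in (11) cannot be dropped, even for (1). With $\ell=m=1$ and $K=Y=\lambda=1$,
$$
Q_F(L,c)=\tfrac12+\tfrac12c(c-2)L+\tfrac12(1+c^2)L^2 .
$$
Every point $(0,c)$ with $c>2$ is a local minimizer over $L\ge0$, with value $1/2$. Yet $Q_F(1/4,1)=7/16$. The next theorem determines exactly when this happens.

**Theorem 3.4.** *Let $n=\operatorname{rank}K$ and $r=\operatorname{rank}(KY)$, and consider $Q_F$ on $\mathbb S^m_+\times\mathbb R^{\ell\times m}$.*

*(a) The ranks of $L$ that occur at stationary points are exactly $0,1,\dots,r$. A stationary point is a global minimizer if and only if $\operatorname{rank}L=r$.*

*(b) For an integer $p\ge0$, a non-global local minimizer with $\operatorname{rank}L=p$ exists if and only if $m-n\le p<r$.*

*Consequently, all local minimizers are global if and only if $r=0$ or $m\ge n+r$.*

*Proof of Theorem 3.4.* Solving the Sylvester equation gives
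$$
J(L)=\tfrac12\operatorname{vec}(Y)^T(L\otimes K+\lambda I)^{-1}\operatorname{vec}(Y)+\tfrac12\|L\|_F^2 .
$$
This function is smooth and $1$-strongly convex on the cone, with gradient
$$
\nabla J(L)=L-A,\qquad A=\tfrac12C_L^TKC_L .
$$
Call $L\succeq0$ *critical* if $\nabla J(L)L=0$. The unique minimizer $L_*$ of $J$ is characterized by being critical with $\nabla J(L_*)\succeq0$. Let $P$ and $\Pi$ be the orthogonal projectors onto the ranges of $K$ and $L$.

*Step 1: critical kernels.* Let $L$ be critical. Then $AL=L^2$ is symmetric, so $A$ commutes with $L$ and with $\Pi$, and $L=A\Pi=\Pi A$.

We claim that $\operatorname{rank}A=r$. Put $B=PC_L$, so that
$$
PY=\lambda B+KBL,\qquad A=\tfrac12B^TKB,\qquad \ker A=\ker B .
$$
If $Bv=0$, then $Lv=\Pi Av=0$, and so $PYv=0$. Conversely, if $PYv=0$, then
$$
0=v^TB^TPYv=\lambda\|Bv\|^2+2\|Lv\|^2,
$$
and so $Bv=0$. Hence $\ker A=\ker(PY)=\ker(KY)$, which proves the claim. It follows that
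$$
\nabla J(L)=-A(I-\Pi)\preceq0,\qquad \operatorname{rank}\nabla J(L)=r-\operatorname{rank}L. \tag{12}
$$
Therefore a critical kernel has rank at most $r$, and it equals $L_*$ if and only if its rank is $r$.

*Step 2: stationary points.* Let $(L,C)$ be stationary. Since $KRL=0$, we have $Y=\lambda G+KCL=\lambda G+KGL$. Thus $G=C_L$ and $Q_F(L,C)=J(L)$. The second condition in (5) now reads
$$
\nabla_LQ_F(L,C)=\nabla J(L)+\tfrac12R^TKR\succeq0,\qquad \nabla_LQ_F(L,C)\,L=0. \tag{13}
$$
Using $KRL=0$ again, we see that $L$ is critical.

Conversely, let $L$ be critical and $C=C_L\Pi$. Then $G=C_L$ and $R=-C_L(I-\Pi)$. By (12), both partial gradients of $Q_F$ vanish, so $(L,C)$ is stationary.

*Step 3: a critical kernel of each rank.* Fix $p<r$. Since $J$ is coercive, it has a minimizer $L$ over the closed set of positive semidefinite matrices of rank at most $p$. Differentiating along the curves $(I+tT)L(I+tT)^T$, for arbitrary $T$, shows that $L$ is critical. By (12), there is a $v$ with $v^T\nabla J(L)v<0$. If $\operatorname{rank}L<p$, then $L+tvv^T$ would be admissible and better for small $t>0$. Hence $\operatorname{rank}L=p$. Together with Steps 1 and 2, this proves (a).

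*Step 4: existence in (b).* Let $m-n\le p<r$, and take $L$ from Step 3. Since $\dim\ker L\le n$, there is a matrix $R$ that vanishes on the range of $L$ and maps $\ker L$ injectively into the range of $K$. Scale $R$ so that the quadratic form of $\nabla J(L)+\frac12R^TKR$ is positive definite on $\ker L$.

Put $C=C_L+R$. This pair has residual $R$ and value $J(L)$, and $\nabla_LQ_F(L,C)$ is positive definite on $\ker L$.

Use block notation for the decomposition $\operatorname{ran}L\oplus\ker L$. For $L'\succeq0$ near $L$, let
$$
N=\begin{pmatrix}0&0\\0&L'_{22}-L'_{21}(L'_{11})^{-1}L'_{12}\end{pmatrix}\succeq0,\qquad L''=L'-N,
$$
with $N=L'$ if $p=0$. Then $L''\succeq0$ has rank $p$, and $L''\to L$ as $L'\to L$. By continuity, $\langle\nabla_LQ_F(L'',C'),N\rangle\ge0$ for all $(L',C')$ close enough to $(L,C)$. Convexity in the kernel then gives
$$
Q_F(L',C')\ge Q_F(L'',C')\ge J(L'')\ge J(L)=Q_F(L,C).
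$$
So $(L,C)$ is a local minimizer. It is not global, by (a).

*Step 5: necessity in (b).* Let $(L,C)$ be a non-global local minimizer with $\operatorname{rank}L=p$. Then $p<r$ by (a). Suppose that $m-p>n$. There is then a unit vector $v_0\in\ker L$ with $PRv_0=0$.

Since $\operatorname{rank}A=r>p$, the matrix $A$ does not vanish on $\ker L$. So there are unit vectors $v\in\ker L$, arbitrarily close to $v_0$, with $v^TAv>0$. Put $C'=C-PRvv^T$. Then $C'L=CL$, so $Q_F(L,C')=Q_F(L,C)$. Also $C'\to C$ as $v\to v_0$.

For $v$ close enough to $v_0$, the pair $(L,C')$ is therefore a local minimizer too. Its residual $R'=R-PRvv^T$ satisfies $KR'v=0$. Hence
$$
v^T\left(\nabla J(L)+\tfrac12R'^TKR'\right)v=-v^TAv<0,
$$
which contradicts (13). □

The splitting in Step 4 is also used by Li & Ruan (2025) for a different kernel learning problem. Moving within a fiber of the parametrization, as in Step 5, is a standard device for linear networks; see, e.g., Trager et al. (2020). The identity $L_*=\frac12C_{L_*}^TKC_{L_*}$, which follows from (12), appears in dual form in Jawanpuria et al. (2015).

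## 4. Block coordinate descent converges linearly

We now show that alternating minimization is not affected by these non-global minimizers. In this section, $V$ is differentiable and bounded below, and $\Omega$ has compact sublevel sets. Then $\psi_L(X)+\Omega(L)$ has compact sublevel sets in $(L,X)$. By the proof of Lemma 2.3, $Q$ attains its minimum $Q_*$. The kernel sub-problem below also has a solution.

**Algorithm 1** Exact block coordinate descent

1. Choose any feasible $L_0$, possibly singular.
2. For $t=0,1,2,\dots$:
   - $C_t\leftarrow C_{L_t}$;
   - $L_{t+1}\leftarrow$ any minimizer of $Q(\cdot,C_t)$ over $\mathbb S^m_+$.

### 4.1. The two sub-problems

Both sub-problems are convex. For (1), they are a Sylvester equation and a quadratic program over the cone, which is the alternation proposed by Dinuzzo et al. (2011). For multiple kernel learning with the square loss, Algorithm 1 is the RLS2 iteration of Dinuzzo (2010).

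The closed form in Lemma 4.1 of Dinuzzo et al. (2011) does not always solve the kernel sub-problem. For $\lambda=1$, $K=\operatorname{diag}(1,2)$, $Y=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ and $L_0=0$, it returns
$$
\tfrac12\left(Y^TK^2Y+I\right)^{-1}Y^TKY=\frac1{28}\begin{pmatrix}7&2\\0&4\end{pmatrix},
$$
which is not symmetric. Our result concerns the constrained update.

### 4.2. Rate of convergence

**Theorem 4.1.** *Let $e_t=Q(L_t,C_t)-Q_*$. Let $L_*$ be any optimal kernel, and $C_*=C_{L_*}$.*

*(a) If $V$ is $\beta$-smooth and $s=\beta\|K\|\|L_*\|$, then for every $t\ge0$,*
$$
e_{t+1}\le\frac{s}{1+s}\,e_t,\qquad \|C_t-C_*\|_F^2\le2\beta e_t .
$$

*(b) For $Q_F$, we also have $\|L_t-L_*\|_F^2\le2e_t$ and $s\le\|K\|\|Y\|/\sqrt{8\lambda^3}$.*

*(c) If $V$ is merely differentiable, then still $e_t\to0$.*

Thus $e_t\le\delta$ once $t\ge(1+s)\log(e_0/\delta)$. The contraction factor involves neither the dimensions nor the starting point. The penalty enters it only through $\|L_*\|$.

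*Proof.* (a) The pair $(L_t,C_t)$ has zero residual. Apply Theorem 3.1(b) with $(\bar L,\bar C)=(L_*,C_*)$ and $\theta=1/(1+s)$:
$$
Q(L_{t+1},C_{t+1})\le Q(L_{t+1},C_t)\le Q\big((1-\theta)L_t+\theta L_*,C_t\big)\le Q_*+(1-\theta)e_t .
$$
This is the first bound.

For a $\beta$-smooth convex loss, one may add $\|\nabla V(\bar Z)-\nabla V(Z)\|_F^2/(2\beta)$ to the right side of (8) (Nesterov, 2004, Theorem 2.1.5), and hence to that of (6). Apply this with $(L,C)=(L_*,C_*)$, which is stationary with zero residual, and with $(\bar L,\bar C)=(L_t,C_t)$. The two gradients are $-C_*$ and $-C_t$, so the second bound follows.

(b) The first claim follows from the $1$-strong convexity of $J$. For the second, assume $\mu=\|L_*\|>0$, and let $u$ be a unit vector with $L_*u=\mu u$. The Sylvester equation gives $C_*u=(\mu K+\lambda I)^{-1}Yu$. Since $L_*=\frac12C_*^TKC_*$,
$$
\mu=\tfrac12u^TC_*^TKC_*u\le\frac{\|Y\|^2}{2}\max_{k\ge0}\frac{k}{(\mu k+\lambda)^2}=\frac{\|Y\|^2}{8\mu\lambda}.
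$$
Now use $s=\|K\|\mu/\lambda$.

(c) The values $Q(L_t,C_t)$ do not increase, so $L_t$ and $\|C_t\|_{L_t}$ are bounded. By (2), $Z_t=KC_tL_t$ is bounded. The gradient of a differentiable convex function is uniformly continuous on bounded sets. In particular, $C_t=-\nabla V(Z_t)$ is bounded.

Repeat the proof of Theorem 3.1(b) for the pairs $(L_t,C_t)$ and $(L_*,C_*)$. By uniform continuity, the last term of (9) can be replaced by $\tau\omega(\tau)$, where $\omega$ does not depend on $t$ and $\omega(\tau)\to0$ as $\tau\to0$. Since $R=0$, the argument leading to (10) gives
$$
e_{t+1}\le(1-\theta)e_t+\theta\,\omega(\tau)
$$
for every small $\theta>0$. Hence $\limsup_t e_t\le\omega(\tau)$, and we let $\tau\to0$. □

The kernel sub-problem need not be solved exactly. If each update attains a fraction $\alpha$ of the largest possible decrease of $Q(\cdot,C_t)$, the proof of (a) gives the factor $1-\alpha/(1+s)$.

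## 5. Examples

We give two kinds of examples. The first shows that our constants are optimal (Section 5.1). The second shows that the dependence on $s$ persists along entire trajectories, and that differentiability is needed (Section 5.2).

### 5.1. Optimality of the constants

**Proposition 5.1.** *For every $s>0$ there is a problem with the square loss, $\ell=1$ and $m=2$, which satisfies the assumptions of Section 4, has a unique minimizer, and has $\beta\|K\|\|L_*\|=s$. With $(\bar L,\bar C)=(L_*,C_*)$, it has the following properties.*

*(i) For each $0<\theta<1/(1+s)$, equality holds in (7) at some pair with $\|R\|_{L_*}>0$. Equality holds in (6) and (11) at some non-global stationary point.*

*(ii) At some pair with $R=0$, inequality (7) without its last term fails for every $\theta\in(1/(1+s),1]$.*

*(iii) The supremum of $e_1/e_0$ over non-optimal $L_0$ equals $s/(1+s)$, even if $L_1$ is required to be uniquely determined.*

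*Proof.* Let $K=1$, and write $C$ as a column vector $c\in\mathbb R^2$. Put $M=2\sqrt{1+s}/s$, $c_*=(M,0)^T$ and $z_*=sc_*$. Define
$$
V(z)=\tfrac12\|c_*+z_*-z\|^2,\qquad
\Omega(L)=\begin{cases}\frac12\left(M^2L_{11}+s-L_{22}\right),&L_{22}\le s,\\+\infty,&\text{otherwise.}\end{cases}
$$
Here $\beta=1$. Expanding the square gives, with $q=(s+\frac12)M^2$,
$$
2\,(Q(L,c)-q)=\|Lc-z_*\|^2+(c-c_*)^TL(c-c_*)+(s-L_{22}).
$$
The three terms are nonnegative, and vanish together only at $(sI,c_*)$. So $L_*=sI$ and $Q_*=q$.

For $w\in[1,2]$, let $c_w=(M,-w)^T$. Then
$$
2\,(Q(L,c_w)-q)=s+(w^2-1)L_{22}+\|Lc_w-z_*\|^2. \tag{14}
$$
For $0\le a\le w$, let
$$
z_a=(sM,a)^T,\qquad L^{a,w}=\frac{z_az_a^T}{sM^2-aw}.
$$
Since $sM^2=4+4/s$, this kernel is feasible. It satisfies $L^{a,w}c_w=z_a$, so the pair $(L^{a,w},c_w)$ has residual $(0,a-w)^T$.

(i) Take $w=1$ and $a=s\theta/(1-\theta)<1$. Then $L_\theta c_1=z_*$, so by (14) the left side of (7) is $q+s/2$. Since $\|R\|_{L_*}^2=s(1-a)^2$, the right side is
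$$
q+\tfrac12(1-\theta)(s+a^2)+\tfrac12\theta s(1-a)=q+\tfrac s2 .
$$
Next take $w=1$ and $a=0$. The kernel $L^{0,1}=\operatorname{diag}(s,0)$ annihilates the residual, and it minimizes $Q(\cdot,c_1)$ by (14). The pair is thus stationary, and its optimality gap is $s/2=\frac12\|R\|_{L_*}^2$. This is equality in (11), and by (5) it forces equality in (6).

(ii) Take $a=w=1$. Then $R=0$ and the gap is $(1+s)/2$. By (14), no kernel brings the gap below $s/2$ while $c_1$ is fixed. The inequality therefore requires $(1-\theta)(1+s)\ge s$, that is, $\theta\le1/(1+s)$.

(iii) Start from $L_0=L^{w,w}$ with $w>1$. The residual at $c_w$ is zero, so the first coefficient update returns $c_w$. By (14), the kernel update has the unique solution $L_1=\operatorname{diag}(s,0)$. The next coefficient update returns $c_*$, so $e_1=s/2$. Also by (14), $e_0\to(1+s)/2$ as $w\downarrow1$. Theorem 4.1(a) gives the matching upper bound. □

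### 5.2. Slow convergence and stalling

Consider $Q_F$ with $\ell=m=1$, $K=\lambda=1$ and $Y^2=2s(1+s)^2$. Then $L_*=s$, and Algorithm 1 is the iteration
$$
L\mapsto L-\frac{J'(L)}{1+c^2},\qquad c=\frac{Y}{1+L}.
$$
At $L_*$ we have $c^2=2s$ and $J''=(1+3s)/(1+s)$. The derivative of the map there is
$$
\rho=\frac{2s^2}{(1+s)(1+2s)}\ge\left(\frac{s}{1+s}\right)^2 .
$$
For $L_0\ne L_*$ near $L_*$, it follows that $e_{t+1}/e_t\to\rho^2\ge(s/(1+s))^4$. So, already for (1) and for every $s$, the number of iterations implied by the factor $s/(1+s)$ is asymptotically correct up to a factor of four.

For a nondifferentiable loss, exact alternation can stall. Take $\ell=m=1$, $K=1$, $V(z)=|z-1/8|$ and $\Omega(L)=L^2/2$. Each coordinate of $(L,c)=(1/4,1/2)$ is the unique minimizer given the other. Yet
$$
Q(1/5,5/8)=\tfrac5{128}+\tfrac1{50}<\tfrac1{16}=Q(1/4,1/2).
$$

## 6. Conclusions

Invexity of the output kernel learning objective on the open cone is a special case of an inequality that holds on the closed cone, with one explicit residual term. For the square loss and the Frobenius penalty, non-global local minimizers exist exactly when $KY\ne0$ and $m<\operatorname{rank}K+\operatorname{rank}(KY)$.

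Block coordinate descent sets the residual to zero at every iteration. For smooth convex losses it therefore converges globally and linearly, without a barrier or a strongly convex penalty. The worst-case contraction factor of one iteration is exactly $s/(1+s)$.
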